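# What Mini-Batch Variational PU Learning Converges To, and the Exact Price of the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational positive-unlabeled learning (VPU) trains a classifier without the class prior $\pi$. Its theory concerns the logarithm of an expectation, while its algorithm takes the logarithm of an average over $B$ samples. In this paper, we determine what is learned when $B$ is fixed. The expected mini-batch loss is bounded below exactly when the data satisfy Border's inequality from auction theory. Under the assumptions of VPU, this fails whenever $B\pi\le1$. Bounded or not, gradient descent on the logarithm of the model converges, after normalization, to a limit that we characterize. This limit underestimates the Bayesian classifier at every point whose label is uncertain. Our main result is an exact formula for its worst-case excess misclassification rate, for all $B\ge2$ and $\pi\le1/2$. The excess is asymptotic to $1/B$ when $B\pi$ is large. When $B\pi$ is small, it is asymptotic to $\pi$, the error of always predicting the negative class.

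## 1 Introduction

In fraud detection or the search for disease genes, confirmed positive examples are available but confirmed negative ones are not. Positive-unlabeled (PU) learning addresses such tasks. The risk estimators of [2, 3] require the class prior, which is hard to estimate. Chen, Liu, Wang, Zhao and Wu [1] removed this requirement with the loss

$$\mathcal L_{\rm var}(\Phi)=\log\mathbb E_f[\Phi(x)]-\mathbb E_{f_P}[\log\Phi(x)],$$

where $f$ and $f_P$ are the distributions of unlabeled and positive data. If some inputs are surely positive, then the minimizer, divided by its maximum, is the Bayesian classifier. The classes do not have to be separable.

**Problems of mini-batch training.** Algorithm 1 of [1] replaces $\mathbb E_f[\Phi]$ by an average over $B$ samples, inside the logarithm. The resulting gradient is biased, as is well known from mutual information estimation [4, 5]. General bounds on such biases exist [8, 9, 10], but their constants depend on the range of the model. In PU learning, the target vanishes on surely negative inputs and $\log\Phi$ has no bounded range. The normalization also makes every prediction depend on the largest output. The consistency theorem of [1] does not involve $B$, so it leaves these effects open.

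**Contributions.** We ask *which classifier VPU learns with a fixed batch size and unlimited data, and how far it can be from the Bayesian one.* We give an exact criterion for the loss to be bounded (Theorem 3), and we identify the limit of training for every problem that satisfies the assumptions of [1] (Theorems 4 and 6). We then obtain sharp pointwise bounds on the bias (Theorem 8) and the exact worst-case excess risk (Theorem 9). The class prior is absent from the loss, but it returns as a requirement on the batch size: uniform accuracy relative to $\pi$ needs $B\gg1/\pi$. Table 1 compares these results with earlier analyses.

*Table 1: Analyses of losses of the Donsker–Varadhan type.*

| Analysis | Fixed batch size | Identifies the learned model | Bounds the classification error |
|---|---|---|---|
| VPU [1] | × | ✓ | ✓ |
| Estimation of the divergence [5, 6, 7] | ✓ | × | × |
| Biased stochastic gradients [8, 9, 10] | ✓ | × | × |
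| This paper | ✓ | ✓ | ✓ (exact) |

## 2 Problem setting and notations

Let $\pi=\mathbb P(y=+1)\in(0,1)$ and $\Phi^*(x)=\mathbb P(y=+1\mid x)$. Write $P$ and $Q$ for the measures with densities $f_P$ and $f$, so that $r\triangleq dP/dQ=\Phi^*/\pi$. Pointwise statements hold $Q$-almost everywhere. We denote by $\mathcal R(\Phi)$ the misclassification rate of ${\rm sign}(\Phi-1/2)$, with ties broken arbitrarily. The assumptions are those of [1], in the limit of infinite data.

**Assumption 1.** Each iteration uses fresh i.i.d. positive samples from $f_P$ and $B\ge2$ fresh i.i.d. unlabeled samples $x_1,\dots,x_B$ from $f$.

**Assumption 2.** The set $\mathcal A=\{\Phi^*=1\}$ satisfies $P(\mathcal A)>0$.

Without regularization, Algorithm 1 of [1] is an unbiased stochastic gradient method for

$$\mathcal L_B(\Phi)=\mathbb E\log\Big(\frac1B\sum_{i=1}^B\Phi(x_i)\Big)-\mathbb E_{f_P}[\log\Phi(x)].$$

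We consider this loss on models with bounded $\log\Phi$. It does not change when $\Phi$ is multiplied by a constant.

A model $\Phi\ge0$ also defines a selection rule. From a batch, select $x_i$ with probability $p_{\Phi,i}=\Phi(x_i)/\sum_j\Phi(x_j)$, and select nothing if the sum is zero. Put

$$H_\Phi(t)=\mathbb E\,\frac{t}{t+\Phi(x_2)+\dots+\Phi(x_B)}\quad(t>0),\qquad\beta(s)=1-(1-s)^B.$$

The selected point has $Q$-density $\sigma_\Phi=BH_\Phi(\Phi)$ on the support $\{\Phi>0\}$, and $\sigma_\Phi=0$ elsewhere. It can lie in a set $C$ only if the batch meets $C$, so

$$\int_C\sigma_\Phi\,dQ\le\beta(Q(C)).\tag{1}$$

Equality holds for $C=\{\Phi>0\}$. The inequality is strict if both $C$ and $\{\Phi>0\}\setminus C$ have positive mass.

## 3 Mini-batch variational PU learning

### 3.1 Variational principle

Differentiating $\mathcal L_B$ with respect to $\log\Phi$ gives $\sigma_\Phi-r$. Training therefore tries to make the point selected from an unlabeled batch look like a positive sample. By (1), this is possible only if

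$$P(C)\le\beta(Q(C))\quad\text{for all }C.\tag{2}$$

This is Border's inequality for an auction with $B$ symmetric bidders [11]. We measure its violation by

$$v=\sup_{Q(C)>0}\frac{P(C)-\beta(Q(C))}{Q(C)}\in[0,1/\pi].\tag{3}$$

A problem is called *regular* if (2) is strict whenever $0<Q(C)<1$.

Let $\rho$ be the largest root in $[0,1]$ of $\rho=1-(1-\pi\rho)^B$. It is the survival probability of a Galton–Watson process with ${\rm Bin}(B,\pi)$ offspring, and it is positive if and only if $B\pi>1$. All proofs are in the Supplementary Material.

**Theorem 3.** *If $v=0$, then $\inf\mathcal L_B\ge-\log B$. If $v>0$, then $\inf\mathcal L_B=-\infty$. The second case occurs whenever $P(\mathcal A)>\rho$. In particular, under Assumption 2 it occurs whenever $B\pi\le1$.*

So the surely positive inputs that make $\Phi^*$ identifiable can also make the loss unbounded. One equation covers both cases.

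**Theorem 4.** *Under Assumptions 1 and 2, there is a unique $\Phi_B\ge0$ with essential supremum $1$ such that*

$$\frac{\Phi^*}{\pi}=v+BH_{\Phi_B}(\Phi_B)\quad\text{on }\{\Phi_B>0\}.\tag{4}$$

*It is a nondecreasing function of $\Phi^*$ and equals $1$ on $\mathcal A$. Its support is the smallest set that attains (3). If the problem is regular, then $v=0$, $\Phi_B>0$, and*

$$\mathcal L_B(\Phi)-\inf\mathcal L_B=\mathbb E\,{\rm KL}(p_{\Phi_B}\,\|\,p_\Phi).\tag{5}$$

Identity (5) is the mini-batch counterpart of Theorem 3 in [1]. Its right side vanishes only for multiples of $\Phi_B$. In a regular problem, $\Phi_B$ is thus the target of the loss however the model is parametrized.

**Remark 5.** The dichotomy in Theorem 3 holds for any $P\ll Q$, with $v=\infty$ allowed. Since $\beta(s)\le Bs$, the expected mini-batch Donsker–Varadhan objective is unbounded whenever $dP/dQ$ exceeds $B$ on a set of positive mass.

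### 3.2 Limit of the learning method

When the loss is unbounded there is no minimizer, but training still has a limit. Write $\Phi=e^g$. The gradient flow of $\mathcal L_B$ in $L^2(Q)$ is

$$\partial_tg_t=r-\sigma_{\exp g_t},\qquad g_0=0.\tag{6}$$

As in the last step of Algorithm 1 of [1], we divide the model by its maximum.

**Theorem 6.** *Let Assumptions 1 and 2 hold.*

*(i) Along (6), $e^{g_t}/\max e^{g_t}\to\Phi_B$ in $L^1(Q)$.*

*(ii) Let $f$ be uniform on a finite set, and let the values $g(x)$ be the parameters. Run Algorithm 1 of [1] without regularization, from any initial point, with deterministic positive step sizes such that $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then the normalized iterates converge to $\Phi_B$ almost surely.*

**Remark 7.** The MixUp term of [1] is not analyzed here. It also vanishes in the consistency and selection bias theorems of that paper. In problems that are not regular, another parametrization or optimizer may lead to another limit.

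### 3.3 Comparison with related work

Belghazi et al. [4] observed the bias of the mini-batch gradient and reduced it with a moving average. Poole et al. [5] noted that the mini-batch objective is neither an upper nor a lower bound on the divergence. The limitations proved in [6, 7] concern estimating the value of the divergence. The analyses [8, 9, 10] bound errors in objectives or gradients. To our knowledge, none of them identifies the limiting model or its classification error.

Several ingredients are classical. Inequality (2) is Border's [11], and the selection rule is Luce's [12]. Representing feasible selection probabilities by such a rule is a form of maximum entropy duality. The extremal set in (3) is the first block of Fujishige's principal partition [13]. Convergence of the velocity of an unbounded convex flow goes back to Pazy [14], and [15] splits gradient descent into divergent and convergent parts in a related setting. Our comparison argument uses the sign-change method [16]. The new results are the description of the VPU limit and the solution of the two extremal problems below.

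## 4 Theoretical analysis

We first compare $\Phi_B$ with the Bayesian classifier.

**Theorem 8.** *Let Assumptions 1 and 2 hold.*

*(i) $\Phi_B\le\Phi^*$, with strict inequality wherever $0<\Phi^*<1$.*

*(ii) If the problem is regular, then $B\pi>1$. At every point with $\Phi_B=t$,*

$$\frac{B\pi\,t}{B\pi-1+t}\ \le\ \Phi^*\ \le\ B\pi\,\mathbb E\frac{t}{t+J},\qquad J\sim{\rm Bin}(B-1,\pi\rho).\tag{7}$$

*Neither bound can be improved, for any $t\in(0,1)$ and any $B,\pi$ with $B\pi>1$.*

By (i), the limit equals $\Phi^*$ only when the classes are separable. The left side of (7) says that, in every regular problem, the learned odds are at most $1-1/(B\pi)$ times the true odds.

We now turn to the misclassification rate. For $K\sim{\rm Bin}(B,s)$, define

$$\omega(s)=\mathbb E\min\Big\{1,\frac2{K+1}\Big\}=\frac{2\big(1-(1-s)^{B+1}\big)}{(B+1)s}-(1-s)^B.\tag{8}$$

Let $\mathcal E_B(\pi)$ be the supremum of $\mathcal R(\Phi_B)-\mathcal R(\Phi^*)$ over all problems with class prior $\pi$ that satisfy Assumption 2.

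**Theorem 9.** *For every $B\ge2$ and $\pi\le1/2$,*

$$\boxed{\ \mathcal E_B(\pi)=\pi\,\omega(q),\quad\text{where }q\in(0,1)\text{ is the unique root of }\ q=\pi\,(2-\omega(q)).\ }$$

*The supremum is unchanged if $f$ is required to be uniform on a finite set. For every $\pi\in(0,1)$, we have $\mathcal E_B(\pi)\le2/(B+1)$.*

Since $\pi<q<2\pi$, formula (8) gives, for $\pi\le1/2$,

$$\mathcal E_B(\pi)\sim\frac1B\quad\text{as }B\pi\to\infty,\qquad\qquad\mathcal E_B(\pi)\sim\pi\quad\text{as }B\pi\to0.$$

The nearly worst problems have a small surely positive set, a plateau of mass about $q$ on which $\Phi^*\approx\pi/q>1/2$, and a negative remainder. Training raises the small set to more than twice the level of the plateau. After normalization, the whole plateau is classified as negative.

**Remark 10.** The value $1/B$ does not come from the choice of dynamics in (6). Regular problems, for which (5) determines the target, also attain $(1+o(1))/B$ as $B\pi\to\infty$ (Section A.8).

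## 5 Numerical examples

Table 2 evaluates the formulas in the limit $B\to\infty$ with $B\pi$ fixed. The threshold is the value of $\Phi^*$ at which $\Phi_B=1/2$. Its range over regular problems comes from (7).

*Table 2: Values computed from Theorems 8 and 9.*

| $B\pi$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Survival probability $\rho$ | 0 | 0 | 0.797 | 0.993 | 1.000 |
| Smallest threshold | – | – | 0.667 | 0.556 | 0.526 |
| Largest threshold | – | – | 0.781 | 0.583 | 0.530 |
| $\mathcal E_B(\pi)/\pi$ | 0.965 | 0.876 | 0.614 | 0.225 | 0.106 |

For example, take $\pi=0.002$ and $B=500$. There is a problem with Bayes error about $0.12\pi$ on which the limit of VPU misses almost all positives. The class priors reported in [1] exceed $0.1$, so the effect is small there for batches of a few hundred. It matters when positives are rare.

## 6 Conclusion

We characterized the limit of VPU at a fixed batch size and computed its exact worst-case excess risk for $\pi\le1/2$. For larger priors we proved only an upper bound.

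In regular problems the bias can be removed after training. Equation (4) gives $\Phi^*=H_{\Phi_B}(\Phi_B)/H_{\Phi_B}(1)$, and computing $H_{\Phi_B}$ needs only unlabeled data. Another remedy is to put the positive sample inside the logarithm as well. This gives the ranking loss that Ma and Collins [17] showed to be consistent at every batch size.

---

# Supplementary Material

## A Analysis of mini-batch VPU

### A.1 Proof of Theorem 3

For bounded $g=\log\Phi$, the quantity $\log\frac1B\sum_ie^{g(x_i)}$ lies between $\max_ig(x_i)-\log B$ and $\max_ig(x_i)$. Moreover,

$$\mathbb E\max_ig(x_i)-\mathbb E_{f_P}[g]=\int_{\mathbb R}\big[\beta(Q(g>s))-P(g>s)\big]\,ds.$$

If $v=0$, the integrand is nonnegative, so $\mathcal L_B\ge-\log B$. If a set $C$ violates (2), take $g=s1_C$ and let $s\to\infty$. Then $\mathcal L_B\to-\infty$.

Finally, $Q(\mathcal A)=\pi P(\mathcal A)$. The strictly concave function $z\mapsto\beta(\pi z)-z$ is positive on $(0,\rho)$ and negative on $(\rho,1]$. Hence $\mathcal A$ violates (2) when $P(\mathcal A)>\rho$. ∎

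### A.2 Uniqueness of the solution

**Proposition 11.** *Up to a constant factor, at most one bounded, nonzero $\Phi\ge0$ satisfies $r=v+\sigma_\Phi$ on its support. This support is the smallest set that attains (3).*

*Proof.* By (3), every set satisfies

$$P(C)\le vQ(C)+\beta(Q(C)).\tag{9}$$

Call $C$ *tight* if $Q(C)>0$ and equality holds. Any two tight sets are nested up to null sets. Otherwise, adding (9) for their union and their intersection would contradict the strict concavity of $\beta$.

By the equality and strictness cases of (1), the support $A$ of a solution is tight, and no subset of smaller mass is tight. So $A$ is the smallest tight set.

Suppose that two solutions $\Phi,\Phi'$ are not proportional. Choose $c$ such that $C=\{\Phi'>c\Phi\}$ and $A\setminus C$ both have positive mass. In each batch, the probability of selecting from $C$ is at least as large under $\Phi'$ as under $\Phi$. It is strictly larger if the batch meets both sets. This contradicts $\sigma_\Phi=\sigma_{\Phi'}=r-v$ on $A$. ∎

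### A.3 Proofs of Theorem 4 and Theorem 6(i)

Write $L(g)=\mathcal L_B(e^g)$ and $u(g)=r-\sigma_{\exp g}$. The functional $L$ is convex, and its $L^2(Q)$ gradient is $-u(g)$. The map $u$ is bounded and Lipschitz in the supremum norm, so (6) has a unique global solution.

For each $x$, the value $g_t(x)$ solves the scalar equation $\dot z=r(x)-BH_{\exp g_t}(e^z)$ with $z(0)=0$. Hence $g_t$ is a nondecreasing function of $r$, and it takes its maximum $\gamma_t$ on $\mathcal A$.

*Convergence of the velocity.* Norms and inner products are those of $L^2(Q)$. By convexity, $\|g_{t+s}-g_t\|$ is nonincreasing in $t$. So $\|u(g_t)\|$ decreases to a limit $\ell$. Since $\frac d{dt}L(g_t)=-\|u(g_t)\|^2$, we have $L(g_t)/t\to-\ell^2$.

Let $u^*$ be a weak limit point of $g_t/t$ as $t\to\infty$, so that $\|u^*\|\le\ell$. For any bounded $g$, divide the inequality $L(g_t)\ge L(g)-\langle u(g),g_t-g\rangle$ by $t$ and pass to the limit. This gives

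$$\langle u(g),u^*\rangle\ge\ell^2\ge\|u^*\|^2.\tag{10}$$

Therefore $\|u(g_t)-u^*\|^2\le\|u(g_t)\|^2-\ell^2\to0$. It follows that $g_t/t\to u^*$ in norm.

Because $Q(\mathcal A)>0$, the ratio $\gamma_t/t$ converges to a number $v^*$. We have $u^*\le v^*$, with equality on $\mathcal A$. The function $\sigma^*=r-u^*$ is a limit of selection densities, so it is a probability density satisfying (1). Integrating $r\le v^*+\sigma^*$ over an arbitrary set gives $v\le v^*$.

*Convergence of the model.* Take any sequence $t_n\to\infty$. By Helly's selection theorem, along a subsequence $e^{g_{t_n}-\gamma_{t_n}}$ converges pointwise to a nondecreasing function $\Phi$ of $r$, with $\Phi=1$ on $\mathcal A$. We may also assume that $g_{t_n}/t_n\to u^*$ and $u(g_{t_n})\to u^*$ almost everywhere.

On $A=\{\Phi>0\}$, the difference $g_{t_n}-\gamma_{t_n}$ converges, so $u^*=v^*$ there. Bounded convergence also gives $\sigma^*=\sigma_\Phi$ on $A$. Thus $r=v^*+\sigma_\Phi$ on $A$. Integrating over $A$ shows that $v^*\le v$, and so $v^*=v$.

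Hence $\Phi$ solves (4). By Proposition 11, it does not depend on the subsequence. This proves Theorem 6(i) and the first part of Theorem 4.

*The regular case.* Here $v=0$ and every tight set has full mass, so $\Phi_B>0$ and $r=\sigma_{\Phi_B}$. Thus $\mathbb E_{f_P}[g]=\mathbb E\sum_ip_{\Phi_B,i}\,g(x_i)$ for bounded $g$, and

$$\mathcal L_B(\Phi)+\log B=-\mathbb E\sum_ip_{\Phi_B,i}\log p_{\Phi_B,i}+\mathbb E\,{\rm KL}(p_{\Phi_B}\|p_\Phi).$$

For $\Phi=\max\{\Phi_B,\delta\}$ we have $p_{\Phi,i}\ge p_{\Phi_B,i}/B$. The divergence is then at most $\log B$, and it tends to zero as $\delta\to0$. Bounded convergence gives (5). ∎

### A.4 Proof of Theorem 6(ii)

After rescaling the step sizes by the number of points, the iteration is

$$g_{k+1}=g_k+\eta_k\big(u(g_k)+\xi_k\big),$$

where the $\xi_k$ are bounded martingale differences.

Let $\tilde L(g)=L(g)+\langle u^*,g\rangle$. This is the mini-batch loss with $\sigma^*\,dQ$ in place of $P$. That measure satisfies (2), so $\tilde L\ge-\log B$ by Section A.1. The gradient $u^*-u(g)$ of $\tilde L$ is Lipschitz. By (10),

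$$\langle u(g)-u^*,u(g)\rangle\ge\|u(g)-u^*\|^2.$$

With $b_k=\|u(g_k)-u^*\|^2$, we therefore get, for a constant $C$,

$$\mathbb E\tilde L(g_{k+1})\le\mathbb E\tilde L(g_k)-\eta_k\mathbb Eb_k+C\eta_k^2.$$

So $\sum\eta_kb_k<\infty$ almost surely, and in particular $\liminf b_k=0$. Also $|b_{k+1}-b_k|\le C\eta_k$. Each late passage of $b_k$ from below $\varepsilon$ to above $2\varepsilon$ thus adds a fixed positive amount to the sum. Hence $b_k\to0$.

The series $\sum\eta_k\xi_k$ converges almost surely, so $g_k/\sum_{j<k}\eta_j\to u^*$. Let $\Phi$ be a limit point of the normalized iterates. On its support, $u^*=\max u^*=v$ and $\sigma^*=\sigma_\Phi$, as in Section A.3. Proposition 11 gives $\Phi=\Phi_B$. ∎

### A.5 A comparison principle

The function $H_\Phi$ depends only on the law of $\Phi(x)$, so it is also defined for randomized models.

**Proposition 12.** *Let $0\le\Phi\le1$ and $Q(D)>0$. For $a\in[0,Q(D)]$, let $\tilde\Phi=\Phi$ outside $D$. On $D$, let $\tilde\Phi$ be an independent Bernoulli variable with mean $a/Q(D)$. Then $a$ can be chosen such that*

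$$H_{\tilde\Phi}(1)=H_\Phi(1),\qquad H_{\tilde\Phi}(t)\ge H_\Phi(t)\quad\text{for all }0<t\le1.$$

*Proof.* We have $H_{\tilde\Phi}(1)\ge H_\Phi(1)$ at $a=0$, and the reverse at $a=Q(D)$. By continuity, some $a$ gives equality.

Let $\Lambda(z)=\mathbb Ee^{-z\Phi(x)}$, and define $\tilde\Lambda$ in the same way. Then

$$H_\Phi(t)=\int_0^\infty te^{-tz}\Lambda(z)^{B-1}dz,\qquad\frac{\tilde\Lambda(z)-\Lambda(z)}{1-e^{-z}}=\int_D\frac{1-e^{-z\Phi}}{1-e^{-z}}\,dQ-a.\tag{11}$$

The last integrand is nondecreasing in $z$, because $y/(e^y-1)$ is decreasing in $y$. So $d=\tilde\Lambda^{B-1}-\Lambda^{B-1}$ changes sign at most once, from negative to positive.

Since $\int e^{-z}d(z)\,dz=0$, either $d\equiv0$ or a sign change occurs at some $z_0$. In the second case,

$$H_{\tilde\Phi}(t)-H_\Phi(t)=t\int_0^\infty\big(e^{(1-t)z}-e^{(1-t)z_0}\big)e^{-z}d(z)\,dz\ge0.\qquad∎$$

### A.6 Proof of Theorem 8

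Write $H=H_{\Phi_B}$. Equation (4) on $\mathcal A$ gives

$$1/\pi=v+BH(1).\tag{12}$$

(i) For $0<t<1$ we have $H(t)>tH(1)$. So $\Phi^*=\pi(v+BH(t))>t$ wherever $\Phi_B=t$. If $\Phi_B=1$, then $\Phi^*=1$ by (12). The case $\Phi_B=0$ is immediate.

(ii) Regularity implies $0<P(\mathcal A)<\rho$, so $B\pi>1$. Also $\Phi^*=B\pi H(\Phi_B)$ and $H(1)=1/(B\pi)$.

Let $W=1/(1+\sum_{j=2}^B\Phi_B(x_j))$. Then

$$H(t)=\mathbb E\frac{tW}{1-(1-t)W}.$$

The integrand is convex in $W$, and $\mathbb EW=1/(B\pi)$. Jensen's inequality gives the lower bound in (7).

For the upper bound, apply Proposition 12 with $D$ the whole space. A Bernoulli$(a)$ model has $BH_{\tilde\Phi}(1)=\beta(a)/a$, read as $B$ at $a=0$. Setting this equal to $1/\pi$ gives $a=\pi\rho$, as required.

For sharpness, take any nonconstant $\Phi$ with values in $(0,1]$ that equals $1$ on a set of positive mass. Define a problem by

$$r=\sigma_\Phi,\qquad\pi=\frac1{BH_\Phi(1)}.\tag{13}$$

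It satisfies Assumption 2, it is regular by (1), and it has $\Phi_B=\Phi$. We use two such models.

- For the lower bound, let $\Phi$ equal $1$ and $t$ on two sets of mass $\varepsilon$, and a constant $\phi$ elsewhere.
- For the upper bound, let $\Phi$ equal $1$ on mass $a$, $t$ on mass $\varepsilon$, and $\varepsilon$ elsewhere.

As $\varepsilon\to0$, the value $BH_\Phi(1)$ tends to $B/(1+(B-1)\phi)$ and $\beta(a)/a$, respectively. Both limits are strictly decreasing in their parameter. So the prescribed prior is obtained exactly by choices $\phi\to(B\pi-1)/(B-1)$ and $a\to\pi\rho$. On the set where $\Phi=t$, the value of $\Phi^*$ then tends to the corresponding side of (7). ∎

### A.7 Proof of Theorem 9

**Binomial identities.** Let $K\sim{\rm Bin}(B,s)$ and $K'\sim{\rm Bin}(B-1,s)$. Put

$$\omega_1(s)=\mathbb E\Big[\frac2{K+1};K\ge1\Big]=\omega(s)-(1-s)^B,\qquad h(s)=B\,\mathbb E\frac2{K'+2}.$$

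The function $h$ is decreasing. The identity $\mathbb E[K\varphi(K)]=Bs\,\mathbb E\varphi(K'+1)$ gives $B\,\mathbb E\frac1{K'+1}=\beta(s)/s$ and

$$sh(s)=\mathbb E\frac{2K}{K+1}=\omega_1(s)+2-2\omega(s)=\beta(s)+1-\omega(s).\tag{14}$$

Differentiating (8) gives

$$(s\omega_1(s))'=2Bs(1-s)^{B-1}\ge0,\qquad-s\omega'(s)=\mathbb E\Big[\frac2{K+1};K\ge2\Big].\tag{15}$$

In particular $2-\omega+s\omega'>0$. So $s/(2-\omega(s))$ increases strictly from $0$ to $(B+1)/(2B)>1/2$, and $q$ is well defined.

**Upper bound.** Write $\Phi=\Phi_B$, $H=H_\Phi$ and $A=\{\Phi>0\}$. Let

$$E=\{\Phi\le1/2<\Phi^*\},\qquad m=Q(E),\qquad e=2P(E)-m/\pi.$$

By Theorem 8(i), the excess risk is at most $\int_E(2\Phi^*-1)\,dQ=\pi e$. We may assume $m>0$.

*Step 1: reduction to three types of points.* Apply Proposition 12 with $D=A\setminus E$, which contains $\mathcal A$. We obtain $a$, $\tilde\Phi$ and $\tilde H=H_{\tilde\Phi}$. A sample is now of one of three types:

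- it lies in $E$, with probability $m$, and has $\tilde\Phi=\Phi\le1/2$;
- it has $\tilde\Phi=1$, with probability $a$;
- it lies outside $E$ and has $\tilde\Phi=0$.

In a batch, let $k$ and $j$ count the first two types, and let $T=\sum_i\tilde\Phi(x_i)$. If $T>0$, put $V=\sum_{x_i\in E}\tilde\Phi(x_i)/T$. If $T=0$, put $V=1_{k\ge1}$.

By (4) and $\tilde H\ge H$,

$$P(E\cap A)\le vQ(E\cap A)+\mathbb E[V;T>0].$$

Subtract the equality (9) for $A$ from the inequality (9) for $A\cup E$. A batch that misses $A$ has $T=0$, so

$$P(E\setminus A)\le vQ(E\setminus A)+\mathbb P(T=0,\ k\ge1).$$

Adding the two bounds gives

$$P(E)\le vm+\mathbb EV.\tag{16}$$

The replacement does not enlarge the support, and it does not decrease the selection probability of $E\cap A$. Hence

$$aBH(1)=\mathbb P(T>0)-\int_{E\cap A}B\tilde H(\Phi)\,dQ\le\beta(Q(A))-\int_{E\cap A}BH(\Phi)\,dQ=\int_DBH(\Phi)\,dQ.$$

Add $va\le vQ(D)$, and use (4) and (12). We obtain $a/\pi\le P(D)\le1-P(E)$. With $s_0=m+2a$, this implies

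$$e\le2-s_0/\pi.\tag{17}$$

*Step 2: an inequality for each batch.* By (12) and $\tilde H(1)=H(1)$,

$$\frac m\pi=vm+\mathbb E\sum_{x_i\in E}\frac1{1+T-\tilde\Phi(x_i)}.$$

Together with (16), this gives $e\le vm+\mathbb E\Psi$, where

$$\Psi=2V-\sum_{x_i\in E}\frac1{1+T-\tilde\Phi(x_i)}.$$

If $k=0$, then $\Psi=0$. Otherwise, let $\phi\le1/2$ be the average of $\tilde\Phi$ over the $k$ points in $E$. Jensen's inequality gives

$$\Psi\le\frac{2k\phi}{k\phi+j}-\frac{k}{1+(k-1)\phi+j},$$

where the first term is read as $2$ when $j=0$. The right side is nondecreasing in $\phi$. Evaluating it at $\phi=1/2$ yields

$$\Psi\le\frac{2k}{(k+2j)(k+2j+1)}\le\frac{2k}{n(n+1)},\qquad n=k+j.$$

Put $c=m+a$. Then $n\sim{\rm Bin}(B,c)$ and $\mathbb E[k\mid n]=nm/c$. Therefore

$$\mathbb E\Psi\le\frac mc\,\omega_1(c).\tag{18}$$

*Step 3: comparison with a plateau.* Let $\pi\le1/2$. If $s_0\ge q$, then (17) gives $e\le2-q/\pi=\omega(q)$.

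Suppose instead that $s_0<q$. By (15), $c\,\omega_1(c)\le s_0\,\omega_1(s_0)$. Also $ms_0\le c^2$. So (18) gives

$$e\le vs_0+\omega_1(s_0).$$

Next, since $1-e^{-z}\le2(1-e^{-z/2})$,

$$\tilde\Lambda(z)\ge1-m(1-e^{-z/2})-a(1-e^{-z})\ge1-s_0(1-e^{-z/2}).$$

The last expression is the Laplace transform of a variable that equals $1/2$ with probability $s_0$ and $0$ otherwise. By (11), $BH(1)=B\tilde H(1)\ge h(s_0)$. So (12) gives $0\le v\le1/\pi-h(s_0)$. Using (14), we conclude that

$$e\le F(s_0),\qquad F(s)\triangleq s/\pi-2+2\omega(s).$$

For $s\ge s_0$ we have $1/\pi\ge h(s_0)\ge h(s)$. By (14) and (15),

$$sF'(s)\ge sh(s)+2s\omega'(s)=\mathbb E\,\frac{2K-4\cdot1_{K\ge2}}{K+1}\ge0.$$

Thus $e\le F(q)=\omega(q)$ in this case too.

*Step 4: arbitrary priors.* Step 1 gives

$$P(E)\le1-aBH(1)=(1-c)^B+\mathbb EV.$$

Add to this the bound $P(E)-m/\pi\le\mathbb EV-mBH(1)$, which follows from (12) and (16). Then (18) gives $e\le(1-c)^B+\mathbb E\Psi\le\omega(c)$.

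The model $\tilde\Phi$ is at most $1$ and is nonzero with probability at most $c$. So $1/\pi\ge B\tilde H(1)\ge\beta(c)/c$. By (8),

$$c\,\omega(c)=\frac{2\beta(c)}{B+1}-\frac{B-1}{B+1}\,c(1-c)^B.$$

Hence $\pi e\le c\,\omega(c)/\beta(c)\le2/(B+1)$.

**Lower bound.** Fix a rational $s\in(q,2\pi)$ and a small rational $\varepsilon>0$. Take three regions of $Q$-masses $\varepsilon$, $s$ and $1-s-\varepsilon$, on which $\Phi^*$ equals $1$, $(\pi-\varepsilon)/s$ and $0$. This problem has prior $\pi$ and satisfies Assumption 2. It can be realized with $f$ uniform on a finite set. On the three regions, $\Phi_B$ takes values $1$, $t_\varepsilon$ and $0$.

We claim that $t_\varepsilon<1/2$ for small $\varepsilon$. Otherwise, $t_\varepsilon\to t\in[1/2,1]$ along some sequence $\varepsilon\to0$. Subtract equation (4) on the second region from (4) on the first, and pass to the limit. With (14), this gives

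$$\frac1\pi-\frac1s=B\,\mathbb E\Big[\frac1{1+tK'}-\frac1{1+K'}\Big]\le h(s)-\frac{\beta(s)}s=\frac{1-\omega(s)}s.$$

So $s/(2-\omega(s))\le\pi$, which contradicts $s>q$.

The second region is therefore classified as negative, and the excess risk is $2(\pi-\varepsilon)-s$. Letting $\varepsilon\to0$ and then $s\downarrow q$ gives $2\pi-q=\pi\omega(q)$. ∎

### A.8 Proof of Remark 10

Fix $s\in(0,1)$. Let $\Phi$ equal $1$ on mass $\varepsilon$, $1/2-\varepsilon$ on mass $s$, and $\varepsilon$ elsewhere. Consider the regular problem defined by (13).

As $\varepsilon\to0$, we have $1/\pi\to h(s)$. By (14), the excess risk contributed by the second region tends to

$$\frac{2\beta(s)-sh(s)}{h(s)}=\frac{s\,\omega_1(s)}{\mathbb E[2K/(K+1)]}.$$

As $Bs\to\infty$, the numerator is asymptotic to $2/B$ and the denominator tends to $2$. In the same limit $\pi\sim s/2$, so $B\pi\to\infty$. ∎
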